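# A Quadratic Threshold on the Database Size for Preserving Equilibria in Experience Replay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Experience replay is treated here as a way of computing the updates of a Reinforcement Learning (RL) algorithm from its $N$ most recent events, with $N$ constant. We ask when the mean drift of such a scheme can have the same equilibria as that of the original algorithm. For algorithms with eligibility traces on finite irreducible decision processes with $S$ states, and with no parameters added, the threshold is $N=S^2/4+O(S)$. For $S\ge7$ and $N\le S^2/4$ every replay rule fails on some process, at every discount factor in $(0,1)$. With $N=\lfloor (S+1)^2/4\rfloor+2S$ an explicit rule has a drift equal to a positive multiple of the original one, whatever the horizon and the mixing time. If the rule may also learn $m\le S-4$ Critic weights that enter it affinely, it still needs $N>(S^2-(m+1)^2)/(4(m+1))$.

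## 1 Introduction

A controller that learns on-line can save interaction with its plant by storing events and using them again. Wawrzyński and Pacut [12] proposed a general scheme of this kind. It draws a stored event, recomputes the update that an incremental algorithm would have made there, and corrects for the change of policy by truncated importance sampling. They set two requirements: the updates should have bounded variance, and the scheme should inherit the limit properties of the original algorithm. To meet the second one, they keep only a constant number $N$ of recent events. The stored policies then approach the current one, and the bias caused by truncation vanishes.

This argument leaves out another source of bias. The update at a stored event depends on an unbounded number of later events, and the database may not contain them. Proposition 4 of [12] concerns complete sequences and is not affected. Its application to a bounded database is affected, as we show on a plant with three states. The question is then whether any other use of $N$ stored events can meet the second requirement.

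Earlier work bears on this question from three sides. Analyses of replay establish convergence, or bound the bias due to old policies [5, 8, 15]. Analyses of shortened traces bound the error due to a limited horizon [1, 14]. In particular, the truncated traces of [14] give a stable algorithm, but its fixed point depends on the truncation length. Closest in method is exact sampling from an unknown Markov chain [9]. Crank and Fill [4] use the Markov chain tree theorem, polynomial factorization and a balance of transitions to prove that interruptible exact sampling is impossible from one passive trajectory and possible from $S$ of them. We use related algebra. A learning rule, however, may have signed weights, and needs the right direction only up to a positive factor. We know of no earlier determination of the database size that this takes.

We prove the following statements, all of them about mean drifts on finite irreducible processes.

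- Without added parameters, preserving equilibria requires $N>S^2/4$ for $S\ge7$, and $N=\lfloor (S+1)^2/4\rfloor+2S$ suffices (Propositions 4 and 7).
- A Critic with $m\le S-4$ affine weights lowers the requirement by at most a factor of order $m+1$ (Proposition 4). A smooth nonlinear Critic with a nondegenerate equilibrium still needs $N+m=\Omega(S)$ (Proposition 5).
- Without added parameters, if $N\le(1-\varepsilon)S^2/4$, $S\ge18/\varepsilon$ and the horizon is at least $S^6$, the drift can fail to point towards an optimum that is $\varepsilon/8$ away (Proposition 6).
- A rule without added parameters that preserves equilibria with $N$ far below the horizon has, on some plants, a drift exponentially small in $S$ relative to its largest update (Proposition 8).

## 2 Problem formulation

We consider a Markov Decision Process (MDP) with $S\ge2$ states and finitely many actions. The policy $\pi(a;s,\theta)$ is continuous in $\theta$, and its support does not depend on $\theta$. An *event* is a triple $e=(s,a,s')$, and it determines the reward. Given $s$, its probability is
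$$p(e)=\pi(a;s,\theta)P(s'\mid s,a).$$
The chain of states is assumed irreducible, with stationary distribution $d$. For a function $h$ of events, let $P_h$ be the matrix with entries $\sum_a h(s,a,s')\,p(s,a,s')$.

### 2.1 Single-adjustment Methods and Their Drift

The original algorithm has parameters $w$, which comprise $\theta$ and possibly the weights of a Critic. The visit at time $t$ moves $w$ along
$$G(e_t)\sum_{l\ge0}\alpha(e_t)\cdots\alpha(e_{t+l-1})\,z(e_{t+l}).$$
The vector $G$ and the scalar $z$ depend continuously on $w$. The function $\alpha$ is fixed, has values in $[0,1]$, and is such that $P_\alpha$ has spectral radius below 1. One eligibility trace implements this sum on-line. The form covers TD($\lambda$), the Actor-Critic of [6], and average-reward methods that reset the trace in a recurrent state [10].

The *drift* is the stationary mean of the update. In each coordinate of $G$ it equals
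$$\phi(w)=d^{\mathsf T}P_{Gz}\mathbf 1+d^{\mathsf T}P_{G\alpha}(I-P_\alpha)^{-1}P_z\mathbf 1. \tag{1}$$

### 2.2 Replay from a Bounded Database

A *replay rule* is any function $F$ of the current parameters, of $N$ consecutive stored events $e_0,\dots,e_{N-1}$, and of the policy parameters stored with them. Randomized rules are replaced by their conditional means. Nothing else is carried from step to step. In particular, no eligibility trace is kept beside the database. This is the loop of [12] with the estimator left arbitrary.

When $N$ is constant and the step-sizes vanish, the stored parameters approach the current ones. We therefore define the drift $f$ of the rule as the stationary mean of $F$ with all these parameters equal. The differential equations $\dot w=\phi(w)$ and $\dot w=f(w)$ are the usual descriptions of the two algorithms in the limit [7].

In the lower bounds the original algorithm has a single parameter $\theta$, and the rule may learn $m\ge0$ additional weights $\upsilon$. We call the rule *faithful* on a set of MDPs if, on each of them and for each $\theta$,
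$$\phi(\theta)=0\quad\Longleftrightarrow\quad f(\theta,\upsilon)=0\ \text{ for some }\upsilon\in\mathbb R^m .$$
This is much weaker than unbiasedness.

## 3 What a Bounded Database Can Estimate

Fix a discount factor $\gamma\in(0,1)$ and integers $L\ge2$, $M\ge1$. The family $\mathcal F(L,M)$ consists of MDPs with $S=L+M$ states: a *corridor* $c_1,\dots,c_L$ and $M$ *rooms*. Its members are indexed by $q\in(0,1]^M$.

1. From $c_i$, $i<L$, the plant moves to $c_{i+1}$. The state $c_1$ is terminal, and $c_2$ starts the next episode.
2. In $c_L$ the action $a\in\{0,1,2\}$ is binomial with two trials and success probability $\sigma=1/(1+e^{-\theta})$. With probability $a/2$ the plant enters a uniformly drawn room. Otherwise it moves to $c_1$. In all other states $a=0$.
3. From room $j$ the plant moves to $c_1$ with probability $q_j$, and stays otherwise.
4. The reward is $(1-\gamma)\mathbf 1\{s'\text{ is a room}\}-\frac12\mathbf 1\{a=2\}$.

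The policy is $(\frac12,\frac12)$-regular in the sense of [12]. A rule may know everything about the plant except $q$.

The original algorithm is that of [6] with a zero Critic and $\lambda=1$. Thus $G=\partial_\theta\ln\pi$, $z$ is the reward, and $\alpha(e)=\gamma\mathbf 1\{s'\ne c_1\}$. Put
$$y_j=1-\gamma+\gamma q_j,\qquad v(q_j)=\frac{1-\gamma}{y_j},\qquad \bar v=\frac1M\sum_jv(q_j).$$
The expected discounted return from $c_L$ is $\sigma\bar v-\sigma^2/2$. All corridor states have the same stationary probability $d_c$, and room $j$ has probability $d_c\sigma/(Mq_j)$. Hence
$$\phi(\theta)=d_c\,\sigma(1-\sigma)(\bar v-\sigma). \tag{2}$$
From any starting point, this drift leads to the optimal policy $\sigma=\bar v$.

Let us first describe the drift of an arbitrary rule. We use Laurent polynomials, in which negative exponents are allowed. A monomial *involves* $q_j$ if the exponent of $q_j$ is nonzero.

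**Proposition 1.** *Let $k=\lceil N/(L+1)\rceil$. For fixed parameters, each coordinate of $D=f/d_c$ has the form*
$$D(q)=\sum_j\frac{A_j}{q_j}+Q(q). \tag{3}$$
*Here $Q$ is a polynomial of degree at most $N$ in each variable, and each of its monomials involves at most $k$ variables. The constant $A_j$ is $\sigma/M$ times the value of $F$ on the database that never leaves room $j$.*

*Proof:* The probability of a database, divided by $d_c$, is a constant times a product of at most $N$ factors $q_j$ or $1-q_j$. There is a further factor $1/q_j$ if the database starts in room $j$. That factor cancels if the room is ever left. Otherwise the product is $(\sigma/M)(1-q_j)^N/q_j$, which is $\sigma/(Mq_j)$ plus a polynomial.

The variable $q_j$ occurs only if one of the $N$ events starts in room $j$. Visits to different rooms are at least $L+1$ steps apart, so at most $k$ variables occur. ∎

The next proposition shows that recognizing an equilibrium requires all rooms at once.

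**Proposition 2.** *Let $M\ge2$, let $\kappa\in(1-\gamma,1)$ be irrational, and put*
$$X_\kappa=\{q\in(0,1]^M:\bar v=\kappa\},\qquad R=M\kappa\prod_jy_j-(1-\gamma)\sum_j\prod_{i\ne j}y_i .$$
*A Laurent polynomial $\Delta(q)$ that vanishes on $X_\kappa$ equals $RU$ for a Laurent polynomial $U$. If $\Delta\neq0$, one of its monomials involves all $M$ variables.*

*Proof:* We have $R=M(\kappa-\bar v)\prod_jy_j$. Write $R=R_1y_1-R_0$, where $R_0=(1-\gamma)\prod_{j>1}y_j$ and $R_1$ does not depend on $q_1$. No $y_j$ divides $R_1$, so $R_0$ and $R_1$ are coprime.

The point at which every $v(q_j)$ equals $\kappa$ lies in $(0,1)^M$. Near it, $X_\kappa$ is the graph $y_1=R_0/R_1$ over an open set of $(q_2,\dots,q_M)$. Multiply $\Delta$ by a monomial to make it a polynomial. This polynomial vanishes identically under the substitution $y_1=R_0/R_1$. It is therefore divisible by $R$ over the field of rational functions of $q_2,\dots,q_M$. By Gauss's lemma it is divisible by $R$ as a polynomial. Thus $\Delta=RU$.

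For $K\subseteq\{1,\dots,M\}$, the coefficient of $\prod_{j\in K}q_j$ in $R$ is
$$\gamma^{|K|}(1-\gamma)^{M-|K|}\,(M\kappa-M+|K|)\ne0. \tag{4}$$
So the exponent vectors of $R$ are exactly the points of $\{0,1\}^M$.

Let $U\ne0$. Among the sums $x+u$, with $x\in\{0,1\}^M$ and $u$ an exponent vector of $U$, choose one of the greatest Euclidean length. It has no second representation $x'+u'$. Otherwise it would be the midpoint of the distinct sums $x+u'$ and $x'+u$, and one of these would be longer. Its monomial therefore occurs in $\Delta$. None of its coordinates is zero, because flipping the corresponding bit of $x$ would lengthen it. ∎

For errors of constant size we need two random plants that $Q$ cannot tell apart. We combine moment matching by Chebyshev polynomials, as in [13], with limited independence. The combination follows the idea of hardness amplification by a gapped majority [2].

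**Proposition 3.** *Let $1\le k<M$, $q_0=1/(4N^2M)$ and $0<q_*<q_0$. There are finitely supported random vectors $q^+,q^-\in(0,1]^M$ such that:*

1. *all coordinates of $q^-$ are at least $q_0$;*
2. *at least $M-k$ coordinates of $q^+$ equal $q_*$, and each coordinate does so with probability at least $1/2$;*
3. *$\mathbb E\,Q(q^+)=\mathbb E\,Q(q^-)$ for every polynomial $Q$ as in Proposition 1.*

*Proof:* Let $x_0,\dots,x_N$ be the extremal points of the Chebyshev polynomial $T_N$, carried affinely to $[q_0,1]$. Let $\ell_i$ be the Lagrange weights at $q_*$, so that $h(q_*)=\sum_i\ell_ih(x_i)$ whenever $\deg h\le N$. The $\ell_i$ sum to 1 and alternate in sign. Hence
$$\sum_i|\ell_i|=T_N(1+u),\qquad u=\frac{2(q_0-q_*)}{1-q_0}\le4q_0 .$$
Since $T_N(\cosh t)=\cosh Nt\le\exp(N^2(\cosh t-1))$, this sum is at most $e^{1/M}\le1+2/M$. The negative weights thus have total absolute value $\beta\in(0,1/M]$.

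Let $\nu$ give mass $|\ell_i|/\beta$ to the nodes with $\ell_i<0$. Let $\nu_-$ give mass $\ell_i/(1+\beta)$ to the other nodes. With $\eta=\beta/(1+\beta)$, the distribution $\nu_+=(1-\eta)\delta_{q_*}+\eta\nu$ has the same first $N$ moments as $\nu_-$.

Next, give each set $Z\subseteq\{1,\dots,M\}$ with $|Z|\le k$ the weight
$$\sum_{K\supseteq Z,\ |K|\le k}(-1)^{|K|-|Z|}\eta^{|K|}=\eta^{|Z|}\sum_{i=0}^{k-|Z|}\binom{M-|Z|}{i}(-\eta)^i .$$
The weight is nonnegative, because $M\eta\le1$ makes the terms of the last sum nonincreasing in absolute value. By inclusion–exclusion, the sets containing a given $K$ with $|K|\le k$ have total weight $\eta^{|K|}$. The weights therefore define a random set $Z$. Any $k$ of the events $\{j\in Z\}$ are independent, each with probability $\eta$.

Draw $q_j^+$ independently from $\nu$ for $j\in Z$, and put $q_j^+=q_*$ otherwise. Any $k$ coordinates of $q^+$ are independent with law $\nu_+$. Let $q^-$ have independent coordinates with law $\nu_-$. All three properties follow. ∎

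## 4 Experience Replay

### 4.1 Databases That Are Too Short

We begin with rules that are affine in $\upsilon$. They include Actor-Critics with a linear Critic over arbitrary features. The dependence on $\theta$ is unrestricted.

**Proposition 4.** *Let $F$ be affine in $\upsilon\in\mathbb R^m$, and put $n=m+1$. If $F$ is faithful on $\mathcal F(L,M)$, then*
$$n\,\lceil N/(L+1)\rceil\ge M. \tag{5}$$
*Consequently, for $S\ge7$ and $m\le S-4$, there is a family with $S$ states on which faithfulness requires*
$$N>\frac{S^2-n^2}{4n}.$$
*For $m=0$ it requires $N>S^2/4$.*

*Proof:* We may assume $M\ge2$. Fix $\theta$ so that $\sigma=\kappa$ is as in Proposition 2, and write $f/d_c=B(q)\upsilon+g(q)$. By (2) and faithfulness, the system $B(q)\upsilon+g(q)=0$ is solvable exactly when $q\in X_\kappa$.

Let $\varrho\le m$ be the largest rank of $B(q)$ on $(0,1]^M$. This rank is attained on a relatively open set, hence at some $q\notin X_\kappa$. There the system has no solution, so some minor $\Delta$ of order $\varrho+1$ of the matrix $[B\mid g]$ is nonzero. On $X_\kappa$ the matrix $[B\mid g]$ has the same rank as $B$, so $\Delta$ vanishes.

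By Proposition 1, each monomial of $\Delta$ involves at most $n\lceil N/(L+1)\rceil$ variables. Proposition 2 now gives (5).

Let $i$ be an integer nearest to $S/(2n)$. Then $i\ge1$. We also have $S-ni\ge3$. For $i=1$ this is the assumption on $m$. For $i\ge2$ we have $n\le S/3$, so $S-ni\ge(S-n)/2\ge S/3>2$.

Take $M=ni+1$ and $L=S-ni-1$. Then (5) forces $\lceil N/(L+1)\rceil>i$, that is,
$$N>i(S-ni)=\frac{S^2}{4n}-n\Big(i-\frac S{2n}\Big)^2\ge\frac{S^2-n^2}{4n}.$$
For $n=1$ we have $i(S-i)=\lfloor S^2/4\rfloor$, and $N$ is an integer. ∎

Some restriction on $m$ is needed, since a tabular TD(0) Critic is faithful with $N=1$ and $m=S$.

The proposition also applies to the setting of [12], where transitions have densities. Turn each state into a cell of $[0,1]$, and draw the position uniformly within the cell. The cells of $c_1$ and $c_L$, and the union of the rooms, can be kept fixed while $L$ and $M$ grow. The policy and the reward are then the same for all these plants. A rule with bounded measurable coefficients, averaged over positions, is a rule on $\mathcal F(L,M)$. So no such rule with constant $N$ and finitely many affine weights is faithful on all plants with transition densities.

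For nonlinear Critics we obtain a weaker bound.

**Proposition 5.** *Let $F$ have $n=m+1$ coordinates and be twice continuously differentiable in $w=(\theta,\upsilon)$. Suppose that, throughout $\mathcal F(L,M)$, every zero of $f$ satisfies $\phi(\theta)=0$. Suppose also that for some $q\in(0,1)^M$ there is a zero of $f$ with an invertible Jacobian. If $N\le L+1$, then $M\le2n$.*

*In particular, meeting these conditions on all families with $S$ states requires $\max(N,3)+2n>S$.*

*Proof:* Here $k=1$, so Proposition 1 gives $D(w,q)=\sum_jD_j(w,q_j)$, with $D_j$ a Laurent polynomial in $q_j$. The implicit function theorem gives zeros $w(q)$ on an open set of $q$. They satisfy $\sigma(\theta(q))=\bar v(q)$. Differentiating in $q_j$, we obtain
$$v'(q_j)/M=\xi(q)\,\partial_{q_j}D_j(w(q),q_j),$$
where $\xi(q)\in\mathbb R^n$ is the first row of $-\sigma'(\theta)(\partial_wD)^{-1}$.

For fixed $(w,\xi)$ this equation has finitely many solutions $q_j$. Indeed, the right side is a Laurent polynomial, while the left side has a pole at $-(1-\gamma)/\gamma\ne0$. The continuously differentiable map $q\mapsto(w(q),\xi(q))\in\mathbb R^{2n}$ thus has finite fibers. The constant rank theorem, applied at a point of maximal rank, gives $M\le2n$.

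For the last claim we may assume $\max(N,3)\le S$, and we take $L=\max(N,3)-1$. ∎

When the horizon $H=1/(1-\gamma)$ is long, the failure is not merely a small displacement of the equilibrium.

**Proposition 6.** *Let $m=0$, $k=\lceil N/(L+1)\rceil\le M-8$ and $H\ge4N^2M^2$. Put $\delta=1-k/M$, and let $\theta_0$ correspond to $\sigma=\delta/2$. For every rule there is a member of $\mathcal F(L,M)$ on which*
$$|\bar v-\delta/2|\ge\delta/4\qquad\text{and}\qquad f(\theta_0)\,\phi(\theta_0)\le0 .$$
*In particular, if $N\le(1-\varepsilon)S^2/4$, $S\ge18/\varepsilon$ and $H\ge S^6$, this happens on a plant with $S$ states, with $|\bar v-\delta/2|\ge\varepsilon/8$.*

*Proof:* Suppose the contrary. Then $D(q)>0$ whenever $\bar v\ge3\delta/4$, and $D(q)<0$ whenever $\bar v\le\delta/4$.

Take $q_0$ as in Proposition 3, and $q_*=(1-\gamma)/3\le q_0/3$. Then $v(q_*)\ge3/4$. For $q_j\ge q_0$ we have
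$$v(q_j)\le(1-\gamma)/q_0\le1/M\le\delta/8 .$$

Let $q_j\to0$ while the other coordinates equal 1. Then $\bar v\le2/M\le\delta/4$, so $D<0$. By (3), this implies $A_j\le0$.

Now take $q^\pm$ from Proposition 3. We always have $\bar v(q^+)\ge3\delta/4$ and $\bar v(q^-)\le\delta/8$. Hence $\mathbb E\,D(q^+)>0>\mathbb E\,D(q^-)$. On the other hand, $\mathbb E\,Q(q^+)=\mathbb E\,Q(q^-)$ and
$$\mathbb E\,\frac1{q_j^+}\ge\frac1{2q_*}\ge\frac1{q_0}\ge\mathbb E\,\frac1{q_j^-}.$$
Since $A_j\le0$, formula (3) gives $\mathbb E\,D(q^+)\le\mathbb E\,D(q^-)$. This is a contradiction.

For the last claim take $M=\lfloor S/2\rfloor+1$. Then $M(L+1)\ge S^2/4$ and $\varepsilon M\ge9$. Thus $k\le(1-\varepsilon)M+1$, which gives $k\le M-8$ and $\delta\ge\varepsilon/2$. Finally, $4N^2M^2\le S^6$. ∎

If $f$ is locally Lipschitz, the solution of $\dot\theta=f(\theta)$ started at $\theta_0$ therefore never gets closer to the optimum than it was at the start.

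### 4.2 A Database That Is Long Enough

We return to an arbitrary algorithm of the form (1). The rule below knows the sets of states and actions. It does not know the transition probabilities, nor which of them are positive.

**Proposition 7.** *Let $N=\lfloor(S+1)^2/4\rfloor+2S$. There is a rule $F$, with no added parameters, that has the following property on every irreducible MDP with $S$ states. Fix $w$, and let the stored actions be generated by any policy parameters $\theta_0,\dots,\theta_{N-1}$, each chosen on the basis of earlier events. Then*
$$\mathbb E\,[F\mid\text{the history up to the first stored state }s]=c(s,\theta)\,\phi(w),$$
*where the scalar $c(s,\theta)$ is positive and continuous in $\theta$. The rule is bounded when all parameters range over compact sets.*

*Proof:* We first write a positive multiple of $\phi$ as a polynomial. Introduce a variable $x_e$ for every event, and let $Y_h$ be the matrix with entries $\sum_ah(s,a,s')\,x_{(s,a,s')}$. Write $Y=Y_1$, and define, coordinatewise in $G$,
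$$\Phi(x)=\det(I-Y_\alpha)\operatorname{tr}\big[\operatorname{adj}(I-Y)\,Y_{Gz}\big]+\operatorname{tr}\big[\operatorname{adj}(I-Y)\,Y_{G\alpha}\operatorname{adj}(I-Y_\alpha)\,Y_z\big].$$
This polynomial has degree at most $2S$.

By irreducibility, $\operatorname{adj}(I-P_1)=\tau\,\mathbf 1d^{\mathsf T}$, where $\tau>0$ is the product of the nonzero eigenvalues of $I-P_1$. Also $\det(I-P_\alpha)>0$, since the spectral radius of $P_\alpha$ is below 1. Comparing with (1), we obtain
$$\Phi(p)=\tau\det(I-P_\alpha)\,\phi(w). \tag{6}$$

Next we examine the monomials of $\Phi$. For positive numbers $t_s$, replace each $x_{(s,a,s')}$ by $t_s^{-1}x_{(s,a,s')}t_{s'}$. This conjugates all matrices $Y_h$ by one diagonal matrix, so $\Phi$ does not change. Hence
$$\Phi(x)=\sum_\mu C_\mu x^\mu,$$
where $\mu$ ranges over the *balanced* multisets of at most $2S$ events, those that enter each state as often as they leave it. The coefficient $C_\mu$ depends only on the values of $G$, $z$ and $\alpha$ at the events of $\mu$.

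A balanced multiset may be disconnected, and then it cannot be observed as one trajectory. We repair this with a *tour*, by which we mean a closed sequence of at most $\lfloor(S+1)^2/4\rfloor$ consecutive events that visits every state.

Every state starts a tour of positive probability. This is the known bound on closed spanning walks [3], and its proof is short. Let $h$ be the diameter of the transition graph. Follow a shortest path of length $h$, visit the remaining $S-h-1$ states one by one, and return. This takes at most $h+(S-h)h\le(S+1)^2/4$ steps. The resulting closed walk can be started at any state.

For a tour $\omega$ and a balanced $\mu$, the multiset $\omega+\mu$ is balanced and connected. By Euler's theorem it can be ordered into a closed trajectory that begins at the initial state of $\omega$. Fix one such ordering $E(\omega,\mu)$ for every pair. Its length is at most $N$. Define
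$$F=\sum_{\omega,\mu}C_\mu\,\mathbf 1\{\text{the database begins with }E(\omega,\mu)\}\prod_{j<|E(\omega,\mu)|}\frac{\pi(a_j;s_j,\theta)}{\pi(a_j;s_j,\theta_j)}. \tag{7}$$
The sum runs over all formal tours, whether or not they are possible in the given MDP. Each nonzero term uses only observed events. The sum is finite, which gives boundedness.

Suppose $\omega$ starts at $s$. By successive conditioning, the indicator times the product of ratios has expectation $p^\omega p^\mu$. This is the probability of $E(\omega,\mu)$ under the policy $\theta$. Therefore
$$\mathbb E\,[F\mid\cdots]=\Big(\sum_{\omega\text{ from }s}p^\omega\Big)\Phi(p).$$
The first factor is positive, and (6) completes the proof. ∎

The drift of (7) is $\phi$ times a positive continuous function. The two differential equations thus have the same equilibria and the same orbits. For a fixed target $w$ the identity needs no closeness of the stored policies, and it corrects the distribution of states as well as that of actions. There is no conflict with [4], because the coefficients $C_\mu$ have both signs.

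The factor $c$ can be extremely small. The last proposition shows that this cannot be avoided when the database is much shorter than the horizon.

**Proposition 8.** *Let $m=0$, $M\ge2$ and $H\ge5N$, and let $F$ be faithful on $\mathcal F(L,M)$. Let $\sigma\in(\frac15,\frac14)$ be irrational, and let $\|F\|$ be the largest absolute value of $F$ at the corresponding $\theta$. If all $q_j\le1/H$, then*
$$\frac{|f(\theta)|}{\phi(\theta)}\le185\,(L+N)\,\|F\|\Big(\frac{5N}H\Big)^{M-1}.$$

*Proof:* Proposition 2 with $\kappa=\sigma$ gives $D=RU$. If $A_j\ne0$, the part of $D$ with the lowest power of $q_j$ is the single monomial $A_j/q_j$. That part must be a multiple of $R|_{q_j=0}$, which by (4) is not a monomial. So all $A_j$ vanish. Hence $D$ is a polynomial, and $F$ is zero on the databases that never leave a room.

Now let $q$ be complex, with all $|q_j|\le1/N$. The absolute values of the transition weights out of any state sum to at most $1+2/N$. In the expansion of Proposition 1, the databases that start in the corridor therefore have total absolute weight at most $Le^2$. Those that start in a room and first leave it at a given step have total absolute weight at most $e^2$. Thus $|D|\le e^2(L+N)\|F\|$ on this polydisc.

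Let $q^\circ$ have all coordinates equal to $-(1-\gamma)/\gamma$. All $y_j$ vanish there, so $R$, and hence $D$, has a zero of order at least $M-1$ at $q^\circ$. For $q$ as in the statement and $|\zeta|\le H/(5N)$, the coordinates of $q^\circ+\zeta(q-q^\circ)$ have modulus at most $(2+3|\zeta|)/H\le1/N$. The Schwarz lemma at $\zeta=1$ gives
$$|D(q)|\le e^2(L+N)\|F\|\,(5N/H)^{M-1}.$$
Finally $\bar v\ge1/2$, so (2) gives $\phi\ge d_c/25$, and $25e^2<185$. ∎

With $L=2$ the exponent is $S-3$.

## 5 A Worked Example

Take the plant with $L=2$ and $M=1$, and apply the estimator of [12]. The index is drawn uniformly from the last $N$ events, and we end the sum at the newest event. In the drift all density ratios equal 1, so truncation plays no role. The term with lag $l$ is available for $N-l$ of the $N$ indices.

With $x=\gamma(1-q)$, the drift is therefore (2) with $\bar v$ replaced by
$$(1-\gamma)\sum_{l<N}\Big(1-\frac lN\Big)x^l=v(q)\Big(1-\frac{x(1-x^N)}{N(1-x)}\Big).$$
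For $q<1$ the equilibrium is displaced for every $N$, and the displacement decays only as $1/N$. For $\gamma=0.99$ and $q=0.01$, the original drift leads to $\sigma\approx0.503$. The replayed drift leads to $0.288$ for $N=100$ and to $0.478$ for $N=1000$.

On this plant the idea of Proposition 7 can be carried out with two events. If the first event enters the room, put
$$F=(1-\gamma)(1-\sigma)-\gamma\sigma\,\mathbf 1\{\text{the second event leaves the room}\},$$
and put $F=0$ otherwise. The drift is $d_c\,\sigma\,(1-\gamma+\gamma q)\,(v(q)-\sigma)$. It has the correct equilibrium for all $\gamma$ and $q$, because the denominator of $v$ has been cleared. With $M$ rooms there are $M$ denominators to clear, and passing from one room to another takes $L+1$ steps. This is the origin of the product $ML\approx S^2/4$.

## 6 Conclusions

We have determined how far the requirement of [12], that replay from a bounded database inherit the limits of the original algorithm, can be met at the level of drifts. For finite irreducible MDPs with $S\ge7$ states and no added parameters, the smallest database size $N^*$ that serves all algorithms of the form (1) satisfies
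$$S^2/4<N^*\le(S+1)^2/4+2S .$$
The upper bound does not depend on the horizon, the mixing time or the number of actions. It is an existence result and not a practical method, as Proposition 8 explains.

We have not shown that the bounds with added Critic weights are tight. Methods that let the database grow, or that keep an eligibility trace beside it, lie outside our lower bounds.

## References

1. J. Baxter & P. L. Bartlett: 2001, Infinite-Horizon Policy-Gradient Estimation. *Journal of Artificial Intelligence Research*, 15:319-350.
2. A. Bouland, L. Chen, D. Holden, J. Thaler, & P. N. Vasudevan: 2017, On the Power of Statistical Zero Knowledge. *IEEE Symp. on Foundations of Computer Science*.
3. T.-P. Chang & L.-D. Tong: 2013, The Hamiltonian Numbers in Digraphs. *Journal of Combinatorial Optimization*, 25.
4. K. Crank & J. A. Fill: 2002, Interruptible Exact Sampling in the Passive Case. arXiv:math/0202136.
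5. S. Di-Castro, S. Mannor, & D. Di Castro: 2022, Analysis of Stochastic Processes through Replay Buffers. arXiv:2206.12848.
6. H. Kimura & S. Kobayashi: 1998, An Analysis of Actor/Critic Algorithms Using Eligibility Traces. *Int. Conf. on Machine Learning*.
7. H. J. Kushner & G. G. Yin: 1997, *Stochastic Approximation Algorithms and Applications*. Springer.
8. Y. Lin, Y. Wang, & E. Zhou: 2024, Reusing Historical Trajectories in Natural Policy Gradient via Importance Sampling: Convergence and Convergence Rate. arXiv:2403.00675.
9. L. Lovász & P. Winkler: 1995, Exact Mixing in an Unknown Markov Chain. *Electronic Journal of Combinatorics*, 2, R15.
10. P. Marbach & J. N. Tsitsiklis: 2001, Simulation-Based Optimization of Markov Reward Processes. *IEEE Trans. on Automatic Control*, 46(2):191-209.
11. R. S. Sutton & A. G. Barto: 1998, *Reinforcement Learning: An Introduction*. MIT Press.
12. P. Wawrzyński & A. Pacut: 2007, Truncated Importance Sampling for Reinforcement Learning with Experience Replay. *Int. Multiconference on Computer Science and Information Technology*.
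13. Y. Wu & P. Yang: 2019, Chebyshev Polynomials, Moment Matching, and Optimal Estimation of the Unseen. *Annals of Statistics*, 47(2).
14. S. Zhang & S. Whiteson: 2022, Truncated Emphatic Temporal Difference Methods for Prediction and Control. *Journal of Machine Learning Research*, 23.
15. H. Zheng, W. Xie, M. B. Feng, & K. Choy: 2026, Variance Reduction Based Experience Replay for Policy Optimization. arXiv:2602.05379.
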